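# SCORE REVERSAL AND A SHARP SMOOTHNESS THRESHOLD IN DENOISING SCORE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent replica calculation predicts that a wide denoiser at small noise learns the score of $p\sqrt{\kappa^2+R}$, where $p$ is the data density, $\kappa^2$ the ridge and $R$ the posterior variance. We ask whether this reweighting can overpower the density, so that the learned score points toward lower density. We prove that it can. For Sobolev-type kernels, many samples and a weak ridge, the mean score is asymptotically $\Gamma\kappa^{-2}R\,\nabla\log(p\sqrt R)$. This holds in every fixed dimension $d$, with a constant $\Gamma$ that depends only on $d$ and the kernel smoothness $\nu$. For Matérn kernels the mean score is therefore a multiple of $(1-\nu/d)\nabla\log p$. We show that $\Gamma>0$ in all large dimensions when $\nu$ is comparable to $d$, so the score reverses exactly when $\nu>d$. The reversal survives on a single dataset after spatial averaging. It also occurs for wide ReLU networks trained on one-dimensional Gaussian data.

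## 1 INTRODUCTION

A score model should at least point toward higher density. Smoothing and shrinkage, the familiar biases of kernel regression, are expected to preserve this direction once the data are well resolved.

*Spectral Bias and Finite Sample Effects in Denoising Score Matching* (Anonymous, 2027) identifies a further bias in denoising score matching (DSM). Using replicas and Gaussian equivalence, that paper finds that the score $s=\nabla\log p$ is accompanied by $D=\frac12\nabla\log(\kappa^2+R_x)$. Uncertainty is high where data are scarce, so $D$ tends to oppose $s$. Can $D$ win?

A scaling argument suggests that it can. A kernel of smoothness $\nu$ fitted to $P$ samples with a weak ridge has $R_x\propto(Pp(x))^{-2\nu/d}$, which gives $s+D=(1-\nu/d)s$. This is not a proof. In fixed dimension the posterior variance does not concentrate, and the gradient of its logarithm has fluctuations of order $P^{1/d}$, far larger than the effect in question.

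We show that the factor $1-\nu/d$ is nevertheless exact. A conformal change of variables confines the effect of the fluctuations to one overall constant, whose sign we then study.

### 1.1 MAIN CONTRIBUTIONS

- **An exact law for the mean score.** We determine its weak-ridge asymptotics at each input, for every smooth positive density and in every dimension, without assuming Gaussian equivalence (Theorem 1).
- **A sharp threshold.** The constant in the law tends to one exponentially fast as $d$ grows with $\nu\asymp d$ (Theorem 2). In each large dimension the score changes direction precisely at $\nu=d$ (Corollary 3).
- **Reversal for ReLU networks.** For Gaussian data on the line with standard deviation at most $1/2$, the limiting mean score points away from the mode at every other input (Sec. 6).

## 2 RELATED WORK

**Score estimation with kernels.** The small-noise predictor below is the Tikhonov score estimator of Zhou et al. (2020) with a diagonal kernel, based on the objective of Hyvärinen (2005). Their convergence theory needs a sufficiently strong ridge. The reweighted density is due to Anonymous (2027), where the derivation is non-rigorous and reversal is not considered.

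**Overfitting in diffusion models.** Farghly et al. (2026) show that overfitting in DSM is not benign. Urfin et al. (2026) compute the bias and variance of random-feature scores for isotropic Gaussian data. Latourelle-Vigeant et al. (2026) show that inner-product kernels with $P\asymp d$ drift toward the pure-noise score and eventually memorize. To our knowledge, no earlier result gives the pointwise weak-ridge mean for a general density or a threshold for its reversal.

**Pinned fields.** Our local model is a continuum relative of the pinned membrane model, whose covariance decay is studied by Schweiger (2020). We prove the decay we need using the exponential weights of Combes & Thomas (1973) and the perturbed sampling argument of Duffin & Eachus (1942). Adjusting a conformal factor to simplify normal coordinates is an idea from the Yamabe problem (Lee & Parker, 1987).

## 3 SETUP

**Data and score model.** Let $x_1,\dots,x_P$ be i.i.d. from a smooth positive density $p$ on $\mathbb R^d$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. The posterior covariance $h_P$ is the reproducing kernel for the squared norm $\|f\|_{\mathcal H}^2+\kappa^{-2}\sum_\mu f(x_\mu)^2$. As the diffusion noise tends to zero, the posterior-mean score of DSM becomes (Anonymous, 2027, Eq. 76)

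$$\hat s(y)=-\frac1{\kappa^2}\sum_{\mu=1}^P\nabla_xh_P(y,x)\big|_{x=x_\mu}.\tag{1}$$

Equivalently, $\hat s$ minimizes $\kappa^2\|u\|^2+\sum_\mu(|u|^2+2\nabla\!\cdot u)(x_\mu)$ over $\mathcal H^d$. We study (1) and write $R_y=\mathbb E\,h_P(y,y)$.

**Kernels.** Fix an integer $m$ with $\nu=m-d/2>1$. We assume:

1. $C_c^\infty\subset\mathcal H\subset H^m_{\rm loc}$, the last inclusion is continuous, and $\|\nabla f\|_\infty\le C\|f\|_{\mathcal H}$.
2. $\langle f,g\rangle_{\mathcal H}=\int f\,Lg$ for $f\in\mathcal H$ and $g\in C_c^\infty$. Here $L$ is a real symmetric differential operator with smooth coefficients and principal symbol $(\xi^\top M(x)\xi)^m$, with $M(x)$ smooth and positive definite.

The Matérn kernel of smoothness $\nu$ qualifies, with $L\propto(\theta^2-\Delta)^m$ and constant $M$. Set

$$w=p^{-\nu/d}(\det M)^{-m/(2d)}.$$

**The mean-field baseline.** Eq. (9) of Anonymous (2027) predicts $\mathbb E\hat s(y)\approx\kappa^{-2}P\int h(y,x)(s+D)(x)p(x)\,dx$ for a self-consistent covariance $h$. When $h$ is narrow, their Eq. (5) gives $P\int h(y,x)p(x)\,dx\approx\kappa^2+R_y$. For $\kappa^2\ll R_y$ the prediction becomes

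$$\mathbb E\hat s(y)\approx\kappa^{-2}R_y\,\nabla\log\big(p(y)\sqrt{R_y}\big).\tag{2}$$

**The local model.** Let $\mathcal E(f)=\|(-\Delta)^{m/2}f\|_2^2$, and let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^d$. Let $\mathcal H_\Pi$ be the $\mathcal E$-completion of the compactly supported $H^m$ functions that vanish on $\Pi$, and let $G=G_\Pi$ be its reproducing kernel. Define

$$\bar r=\mathbb E\,G(0,0),\qquad A=-\mathbb E\sum_{z\in\Pi}z_1\,\partial_{z_1}G(0,z),\qquad\Gamma_{m,d}=A/\bar r.\tag{3}$$

The derivative is taken with $\Pi$ held fixed. Appendix A.2 shows that these quantities are finite.

## 4 MAIN RESULTS

### 4.1 THE WEAK-RIDGE MEAN AND VARIANCE

**Theorem 1.** *Let $P\to\infty$ and $\kappa^2P^{2\nu/d}\to0$, at any relative rate. Then, locally uniformly in $y$,*

$$P^{2\nu/d}R_y\to\bar r\,w(y)^2,\qquad\kappa^2P^{2\nu/d}\,\mathbb E\hat s(y)\to A\,w(y)^2\,\nabla\log(pw)(y).\tag{4}$$

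*If $d\ge3$, then for every continuous compactly supported vector field $\varphi$,*

$$\kappa^2P^{2\nu/d}\int\varphi\cdot\hat s\ \to\ A\int\varphi\cdot w^2\,\nabla\log(pw)\quad\text{in mean square.}\tag{5}$$

Thus (2), with $R$ replaced by its limiting profile, is exact up to the factor $\Gamma_{m,d}$.

### 4.2 THE SIGN OF THE CONSTANT AND THE THRESHOLD

The kernel $G$ oscillates, so the sign of $A$ is not evident from (3).

**Theorem 2.** *(a) $\Gamma_{2,1}>0$. (b) For every $\Lambda>1$ there is $C_\Lambda$ such that $|\Gamma_{m,d}-1|\le C_\Lambda\,0.94^{\,d}$ whenever $1/\Lambda\le\nu/d\le\Lambda$.*

**Corollary 3.** *For a Matérn kernel, in the limit of Theorem 1,*

$$\boxed{\ \mathbb E\hat s(y)=\frac{R_y}{\kappa^2}\Big[\Gamma_{m,d}\Big(1-\frac\nu d\Big)s(y)+o(1)\Big].\ }\tag{6}$$

*The leading term vanishes when $\nu=d$. If $d\ge d_0(\Lambda)$ and $1/\Lambda\le\nu/d\le\Lambda$, it is a positive multiple of $s(y)$ for $\nu<d$ and a negative multiple for $\nu>d$. In the latter case $\int\chi\,\hat s\cdot s\,p\to-\infty$ in probability, for every continuous compactly supported $\chi\ge0$ with $\chi s\not\equiv0$.*

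*Proof.* Here $pw\propto p^{1-\nu/d}$. Apply Theorems 1 and 2, with $\varphi=\chi ps$ in (5). ∎

Since the relative rate is arbitrary, reversal at a point with $s(y)\ne0$ holds for all $P\ge P_0$ and $\kappa^2\le\tau_0P^{-2\nu/d}$, for some $P_0$ and $\tau_0>0$. It therefore already occurs at bounded values of $R_y/\kappa^2$.

## 5 DERIVATION SKETCH

**Removing the density gradient.** The predictor depends only on samples near $y$, whose spacing is of order $\ell=P^{-1/d}$. Its leading fluctuation has mean zero, and its mean is smaller by a factor $\ell$. We take normal coordinates for the metric conformal to $M^{-1}$ with volume form $p\,dx$, and divide functions by $w$. The sampling density and the prior then both become homogeneous up to $O(\ell^2)$. The derivative $\partial_i$ in (1) becomes the vector field $w\partial_i$. By symmetry only its divergence $p^{-1}\partial_i(pw)$ survives averaging, which gives (4).

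**Finding the sign.** For cubic splines, $A$ is an alternating series whose first term dominates (Appendix B). In high dimension, $A-\bar r$ is controlled by the fluctuations of $G(x,x)$. The sharp Hausdorff–Young inequality makes these exponentially small (Appendix C).

## 6 A WORKED EXAMPLE: WIDE RELU NETWORKS

A one-hidden-layer ReLU network on the line, with standard Gaussian weights $\omega$ and biases $b$, has NNGP kernel $K(x,y)=\mathbb E(\omega x+b)_+(\omega y+b)_+$. Using $2u_+=u+|u|$ and $t=-b/\omega$,

$$K(x,y)=\frac{1+xy}4+\frac14\int|x-t||y-t|\rho(t)\,dt,\qquad\rho(t)=\frac2{\pi(1+t^2)^2}.$$

Hence $\mathcal H$ consists of the functions $f=\frac12(c_0+c_1x)+\frac12\int|x-t|f''(t)\,dt$, with squared norm $|c|^2+\int f''^2/\rho$. Compactly supported functions have $c=0$. The assumptions of Sec. 3 therefore hold with $m=2$, $L=\partial^2\rho^{-1}\partial^2$ and $w^2=\rho\,p^{-3}$. Theorems 1 and 2(a) give

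$$\frac{\kappa^2}{R_y}\,\mathbb E\hat s(y)\to\Gamma_{2,1}\Big[-\frac12s(y)-\frac{2y}{1+y^2}\Big],\qquad\Gamma_{2,1}>0.$$

The true score enters with a negative coefficient for every density. For $p=\mathcal N(0,\sigma^2)$ the bracket is $y\big[\frac1{2\sigma^2}-\frac2{1+y^2}\big]$. If $\sigma\le1/2$, it points away from the mode at every $y\ne0$.

## 7 DISCUSSION

The uncertainty bias can determine the direction of the learned score. A smoother prior makes the posterior variance more sensitive to the sampling density, and past $\nu=d$ that sensitivity outweighs the density itself.

**Limitations and future directions.** We prove $\Gamma_{m,d}>0$ only in the cases of Theorem 2, and we do not compute $d_0$. The noise level tends to zero first, and then $P$ grows at fixed $d$. Analytic kernels, including the erf kernel of Anonymous (2027), are not covered. A local solution of the mean-field equations suggests that for $\nu>d$ reversal begins at $R_y/\kappa^2=(2\nu+d)/(\nu-d)$; we have not proved this. An individual predictor also oscillates on the scale of the sample spacing, so its effect on a sampler needs a separate analysis.

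## A FULL DERIVATION OF THE MEAN SCORE

### A.1 NOTATION AND STANDING CONVENTIONS

- **Boxes.** $Q_T=(-T,T)^d$. Functions in $H_0^m(Q_T)$ are extended by zero. We take $T\ge m^{C_0}$ for a large absolute constant $C_0$. Note that $2m\ge d+3$.
- **Cutoff.** $\chi\in C_c^\infty(Q_T)$ takes values in $[0,1]$, equals one on $Q_{T/2}$, and has $|\partial^\alpha\chi|\le1$ for $|\alpha|\le m$. A product of repeatedly mollified indicators has these properties.
- **Configurations.** For a locally finite set $Y$ with weights $c_z\in[1,\infty]$, put $\mathcal E_Y(f)=\mathcal E(f)+\sum_{z\in Y}c_zf(z)^2$. An infinite weight forces $f(z)=0$. We call $Y$ *$T$-good* if it meets every closed axis-parallel cube of side $\sqrt T$ inside $Q_{2T}$.
- **Representers.** $g_T$ represents $f\mapsto f(0)$ in $H_0^m(Q_T)$ with the form $\mathcal E_Y$.

### A.2 LOCALIZATION

**Lemma 4.** *(a) For $f\in H_0^m(Q_{2T})$, each of $\|f\|_\infty$, $\|\nabla f\|_\infty$ and $\|\partial^\alpha f\|_2$ with $|\alpha|\le m$ is at most $T^{2m}\mathcal E(f)^{1/2}$. (b) If $Y$ is $T$-good, then*

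$$\mathcal E_Y(g_{2T}-g_T)\le\mathcal E_Y\big((1-\chi)g_{2T}\big)\le e^{-T^{2/5}}.$$

*Proof.* (a) Iterating Poincaré's inequality gives $\|\partial^\alpha f\|_2\le(4T)^m\mathcal E(f)^{1/2}$. The supremum bounds follow by Fourier inversion, since $\int(1+|\xi|)^2(1+|\xi|^{2m})^{-1}d\xi$ is bounded by an absolute constant.

(b) *Sampling inequality.* Let $\eta=4d\sqrt T$. For each $n\in\mathbb Z^d$ choose $z_n$, either in $Y$ or outside $Q_{2T}$, with $|z_n-\eta n|_\infty\le\sqrt T/2$. If $u$ has spectrum in $[-\pi/\eta,\pi/\eta]^d$, then $\eta^d\sum|u(\eta n)|^2=\|u\|_2^2$, and likewise for its derivatives. Taylor expansion gives

$$\eta^{d/2}\|u(z_n)-u(\eta n)\|_{\ell^2}\le(e^{\pi/8}-1)\|u\|_2\le\tfrac12\|u\|_2.$$

So $\frac12\|u\|_2\le\eta^{d/2}\|u(z_n)\|_{\ell^2}\le\frac32\|u\|_2$. By modulation this holds for every translate of the frequency cube.

Split $f\in H_0^m(Q_{2T})$ as $\sum_jf_j$ along the translates by $2\pi j/\eta$, $j\in\mathbb Z^d$. Since $\sum_{j\ne0}(\pi|j|_\infty)^{-2m}\le1$, Cauchy–Schwarz gives $\sum_{j\ne0}\|f_j\|_2\le\eta^m\mathcal E(f)^{1/2}$. Therefore

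$$\|f\|_2\le2\eta^{d/2}\|f(z_n)\|_{\ell^2}+4\sum_{j\ne0}\|f_j\|_2\le\lambda^m\mathcal E_Y(f)^{1/2},\qquad\lambda=3\eta.$$

With the unitary Fourier transform, Hölder's inequality yields $\int|\xi|^{2m-i}|\hat f|^2\le\lambda^i\mathcal E_Y(f)$ for $0\le i\le2m$.

*Exponential weights.* Let $k=\pm e_j/(5m\lambda)$. Conjugation by $e^{k\cdot z}$ preserves the sampling term and changes the symbol by at most $(|\xi|+|k|)^{2m}-|\xi|^{2m}$. Thus

$$\mathcal E_Y(e^{-k\cdot z}f,e^{k\cdot z}f)\ge\big(2-(1+|k|\lambda)^{2m}\big)\mathcal E_Y(f)\ge\tfrac12\mathcal E_Y(f).\tag{7}$$

For $f=e^{k\cdot z}g_{2T}$ the left side is $g_{2T}(0)\le T^{4m}$. The $2d$ half-spaces $k\cdot z\ge|k|T/2$ cover the support of $1-\chi$. Part (a) and the Leibniz rule now give

$$\mathcal E_Y\big((1-\chi)g_{2T}\big)\le T^{Cm}e^{-\sqrt T/(60md)}\le e^{-T^{2/5}},$$

with $C$ absolute. Finally, $g_T$ is the orthogonal projection of $g_{2T}$ onto a subspace containing $\chi g_{2T}$. ∎

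A union bound over grid cubes of side $\sqrt T/2$ shows that $\Pi$ fails to be $T$-good with probability at most $e^{-T^{2/5}}$. Put $Z_T=e^{-T^{2/5}/2}+T^{2m}\mathbf 1\{\Pi\text{ is not }T\text{-good}\}$. For all $Y\supset\Pi$ and all weights simultaneously,

$$\mathcal E_Y(g_{2T}-g_T)^{1/2}\le Z_T,\qquad(\mathbb EZ_T^q)^{1/q}\le2T^{2m}e^{-T^{2/5}/q}\quad(q\ge2).\tag{8}$$

Almost surely $\Pi$ contains a finite set unisolvent for polynomials of degree below $m$. Hence $\mathcal H_\Pi$ embeds in $H^m_{\rm loc}$ and has a reproducing kernel. With infinite weights, $g_T$ is a projection of $G(0,\cdot)$ and converges to it. Summing (8) over dyadic $T$ and using Lemma 4(a), all moments of $G(0,z)$ and $\nabla_zG(0,z)$ decay faster than any power of $|z|$. This remains true after taking suprema over unit balls and over configurations containing $\Pi$. In particular, the quantities in (3) are finite.

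### A.3 CONFORMAL NORMAL COORDINATES

We now prove Theorem 1. Let $\ell=P^{-1/d}$, and let $T$ be a power of two in $[(\log P)^3,2(\log P)^3]$. The symbol $\tilde O$ hides powers of $T$, and $O(P^{-\infty})$ means smaller than every power of $1/P$. All bounds are locally uniform in $y$.

The metric $\mathsf g=(p^2\det M)^{1/d}M^{-1}$ has volume form $p\,dx$ and satisfies

$$w^2(\xi^\top M\xi)^m=p\,(\xi^\top\mathsf g^{-1}\xi)^m.\tag{9}$$

Let $x=\psi(z')$ be its normal coordinates at $y$, in which $\mathsf g=I+O(|z'|^2)$. Substitute $x=\psi(\ell z)$ and $f(x)=\ell^\nu w(x)\tilde f(z)$. On $Q_{2T}$ this has three effects.

**Samples.** Each sample has density $P^{-1}(1+\tilde O(\ell^2))$ in $z$.

**Prior.** The form $\langle\cdot,\cdot\rangle_{\mathcal H}$ becomes $\mathcal E$ plus terms $\int e_{\alpha\alpha'}\partial^\alpha\tilde f\,\partial^{\alpha'}\tilde g$ with $|\alpha|,|\alpha'|\le m$ and $e_{\alpha\alpha'}=\tilde O(\ell^2)$. Indeed, by (9) the principal symbol in the coordinates $z'$ is $\sqrt{\det\mathsf g}\,(\xi^\top\mathsf g^{-1}\xi)^m$, whose coefficients differ from those of $|\xi|^{2m}$ by $O(|z'|^2)$. Subtract a symmetric divergence-form operator with this symbol. The remainder is real and symmetric, so its order is even and hence at most $2m-2$. It gains a factor $\ell^2$ on rescaling.

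**Ridge.** For a bounded vector $b$,

$$\kappa^{-2}f(x)^2=\tau^{-1}\big(1+\ell b\cdot z+\tilde O(\ell^2)\big)\tilde f(z)^2,\qquad\tau=\frac{\kappa^2}{\ell^{2\nu}w(y)^2}\to0.$$

### A.4 REDUCTION TO THE LOCAL MODEL

Let $Y$ be the set of samples in $Q_{2T}$. Outside an event of probability $O(P^{-\infty})$, it is $T$-good and $|Y|\le T^{d+1}$. That event is negligible, because always $|\kappa^2\hat s(y)|\le CP$ and $h_P(y,y)\le C$.

For $\tau\le\frac12$ and $|\zeta|\le1/(4dT)$, let $g^\zeta$ be $g_{2T}$ with weights $c_z=\tau^{-1}(1+\zeta\cdot z)$. Changing $\zeta$ by $\delta$ changes the form by a relative amount $O(|\delta|T)$. So $g^\zeta$ and its first two $\zeta$-derivatives are $\tilde O(1)$ in energy and in $C^1$, uniformly in $\tau$ and $Y$.

Let $\mathcal B$ be the exact posterior form in the variables $z$, and let $\tilde g$ represent evaluation at $0$ in $(H_0^m(Q_{2T}),\mathcal B)$. Take $\zeta=\ell b$. By A.3 and Lemma 4(a), $|\mathcal B-\mathcal E_Y|\le\tilde O(\ell^2)\mathcal E_Y$, so

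$$\|\tilde g-g^{\ell b}\|_{C^1}=\tilde O(\ell^2).$$

Conjugation by $e^{k\cdot z}$ keeps the error coefficients $\tilde O(\ell^2)$. Hence (7) holds for $\mathcal B$ with constant $\frac13$, and the proof of Lemma 4 gives $\mathcal B((1-\chi)\tilde g)=O(P^{-\infty})$.

Take a cutoff $\chi'$ supported in $Q_{2T}$ and equal to one on $Q_T$. By locality, the posterior inner product of any $f\in\mathcal H$ with the function corresponding to $\chi\tilde g$ is

$$\mathcal B(\chi'\tilde f,\chi\tilde g)=\tilde f(0)-\mathcal B\big(\chi'\tilde f,(1-\chi)\tilde g\big).$$

Moreover $\mathcal B(\chi'\tilde f)^{1/2}$ is at most $P^{O(1)}$ times the posterior norm of $f$, uniformly in $\kappa$. It follows that

$$h_P(y,x)=\ell^{2\nu}w(y)w(x)\tilde g(z)+O(P^{-\infty})\quad\text{in }\mathcal H.\tag{10}$$

By the gradient bound in Sec. 3, the error stays negligible when summed over all $P$ samples in (1).

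Let $V$ be the vector field $w\partial_i$ in the coordinates $z'$, with Jacobian $V'$. Then $\partial_{x_i}[w\tilde g]=(\partial_iw)\tilde g+\ell^{-1}V(\ell z)\cdot\nabla\tilde g$. Expanding $V$ gives, in $L^2$ of the dataset,

$$\kappa^2\hat s_i(y)=\ell^{2\nu}w(y)\big(S_y+\tilde O(\ell)\big),\tag{11}$$

$$S_y=-\sum_{z\in Y}\Big[\ell^{-1}V(0)\cdot\nabla g^{\ell b}(z)+(V'(0)z)\cdot\nabla g^0(z)+\partial_iw(y)\,g^0(z)\Big].$$

### A.5 AVERAGING

Replace the sample density on $Q_{2T}$ by the constant $1/P$. This changes the law of $Y$ by $\tilde O(\ell^2)$ in total variation, and so changes $\mathbb ES_y$ by $\tilde O(\ell)$. The new law is invariant under $z\mapsto-z$, so $\mathbb E\sum\nabla g^0(z)=0$. We may therefore replace $\ell^{-1}g^{\ell b}$ by $\dot g=b\cdot\partial_\zeta g^\zeta|_{\zeta=0}$, at cost $\tilde O(\ell)$.

Every summand is now $\tilde O(1)$. The binomial process is within $\tilde O(1/P)$ of $\Pi\cap Q_{2T}$ in total variation. Hence $\mathbb ES_y=\Psi_T(\tau)+\tilde O(\ell)$, where

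$$\Psi_T(\tau)=-\mathbb E\sum_{z\in\Pi}\Big[V(0)\cdot\nabla\dot g(z)+(V'(0)z)\cdot\nabla g^0(z)+\partial_iw(y)\,g^0(z)\Big].$$

We claim that $\Psi_{2T}-\Psi_T=O(T^{-\infty})$ uniformly in $\tau\le\frac12$. For the last two terms this is (8). For the first, (8) shows that $\mathbb E\sum_z\nabla(g_{4T}^\zeta-g_{2T}^\zeta)(z)=O(T^{-\infty})$ uniformly for $|\zeta|\le1/(8dT)$. Its second $\zeta$-derivative is $T^{O(1)}$. Taylor's formula with step $T^{-n}$, for arbitrary $n$, bounds its first derivative and proves the claim.

We may thus let $\tau\to0$ at fixed $T$ first. The Gram matrix of the finitely many points is invertible, so $g^0$ converges to the representer with infinite weights, and $g^0(z)=O(\tau)$ on $\Pi$. Differentiating the equation for $g^\zeta$ gives, for the weights $1/\tau$,

$$\mathcal E_Y(\dot g,f)=-\tau^{-1}\sum_z(b\cdot z)g^0(z)f(z),\qquad\text{so}\qquad\mathcal E_Y(\dot g)\le CT^2\tau^{-1}\sum_zg^0(z)^2\to0.$$

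By dominated convergence only the middle term of $\Psi_T$ survives. By the symmetries of the cube, it tends to $A\operatorname{tr}V'(0)$ as $T\to\infty$. At the centre of normal coordinates this trace is the Riemannian divergence $p^{-1}\partial_i(pw)$. With (11), this proves the second limit in (4). Applying the same steps to (10) at $x=y$ proves the first.

### A.6 A SINGLE DATASET

The variable $S_y$ depends only on samples within distance $\tilde O(\ell)$ of $y$, and $|S_y|\le\tilde O(\ell^{-1})|Y|$. Resampling one point therefore changes $\int\varphi_iwS_y\,dy$ by $\tilde O(\ell^{d-1})$ in $L^2$. By the Efron–Stein inequality, this integral has variance $\tilde O(P\ell^{2d-2})=\tilde O(\ell^{d-2})$. For $d\ge3$, (11) and (4) now give (5). ∎

## B THE SIGN FOR CUBIC SPLINES

We use the Mecke formula $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi\cup x)\,dx$ (Last & Penrose, 2017, Ch. 4). For $d=1$ and $m=2$, it gives after translation

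$$A=\mathbb E\int y\,u(y)\,dy,$$

where $u$ represents $f\mapsto f'(0)$ in $\mathcal H_{\Pi\cup0}$. Thus $u=\psi/\mathcal E(\psi)$, where $\psi$ has least energy in this space subject to $\psi'(0)=1$.

Label the points $z_j$ in increasing order with $z_0=0$. The gaps $t_j=z_{j+1}-z_j$ are i.i.d. standard exponentials. On a gap of length $t$, with zero end values and end slopes $\sigma,\sigma'$, the least energy is $4(\sigma^2+\sigma\sigma'+\sigma'^2)/t$. So the least energy $k_j$ on $[z_j,\infty)$ with unit initial slope satisfies

$$k_j=\min_\theta\Big[\frac{4(1-\theta+\theta^2)}{t_j}+\theta^2k_{j+1}\Big]\in\Big[\frac3{t_j},\frac4{t_j}\Big].$$

The next slope is $-\theta_j$, where by the AM–GM inequality

$$0<\theta_j=\frac2{4+t_jk_{j+1}}\le q\sqrt{t_{j+1}/t_j},\qquad q=12^{-1/2}.\tag{12}$$

On gap $j\ge0$, with $v=(y-z_j)/t_j$,

$$\psi=(-1)^j\theta_0\cdots\theta_{j-1}\,t_j\,[v(1-v)^2+\theta_jv^2(1-v)].$$

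Hence $\int_0^\infty y\psi=\sum_j(-1)^jI_j$, with

$$I_j=\theta_0\cdots\theta_{j-1}\Big[\frac{t_j^3(2+3\theta_j)}{60}+\frac{z_jt_j^2(1+\theta_j)}{12}\Big]\ge0.$$

Let $H=(1/t_{-1}+1/t_0)^{-1}$, so that $H/4\le1/\mathcal E(\psi)\le H/3$. By reflection symmetry,

$$\frac A2\ge\frac14\mathbb E[HI_0]-\frac13\sum_{j\text{ odd}}\mathbb E[HI_j].$$

Integrating in the variables $t_{-1}+t_0$ and $t_0/(t_{-1}+t_0)$ gives

$$\mathbb E[Ht_0^3]=4,\qquad\mathbb E[Ht_0^{-1/2}]=\frac{\sqrt\pi}5<0.355,\qquad\mathbb E[Ht_0^{1/2}]=\frac{3\sqrt\pi}{14}<0.38.$$

In particular $\mathbb E[HI_0]\ge2/15$. For $j\ge1$ the bounds (12) telescope:

$$I_j\le q^jt_0^{-1/2}\Big[\frac{2t_j^{7/2}+3q\,t_j^3t_{j+1}^{1/2}}{60}+z_j\,\frac{t_j^{5/2}+q\,t_j^2t_{j+1}^{1/2}}{12}\Big].$$

The two fractions are independent of $t_{-1},\dots,t_{j-1}$. Their means are $\sqrt\pi(\frac{105}8+9q)/60<0.465$ and $\sqrt\pi(\frac{15}8+q)/12<0.32$. Since $z_j=t_0+\dots+t_{j-1}$,

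$$\mathbb E[HI_j]\le q^j\,[0.287+0.114(j-1)].$$

The sum over odd $j$ is at most $0.287\cdot\frac{12q}{11}+0.114\cdot\frac{24q}{121}<0.097$. Therefore $A/2>\frac1{30}-\frac{0.097}3>0$, which proves Theorem 2(a). ∎

## C THE SIGN IN HIGH DIMENSION

### C.1 NORMALIZATION AND A SCALING IDENTITY

Constants $c,C$ now depend only on $\Lambda$. Each $d$ allows finitely many $m$, so we may assume that $d$ is large.

Put $a=2m/d=1+2\nu/d$. Let $\varrho\asymp\sqrt d$ be the radius of the ball of unit volume, and let $v(\xi)=(|\xi|/\varrho)^d$, so that $\int F(v(\xi))\,d\xi=\int_0^\infty F(v)\,dv$. We use $\hat f(\xi)=\int fe^{-2\pi i\xi\cdot z}dz$ and rescale the energy to $\mathcal E(f)=\int v^a|\hat f|^2$. This multiplies $G$ by $m^{O(m)}$ and does not change $\Gamma$.

For $x\notin\Pi$ write $r_x=G(x,x)$ and $\phi_x=G(\cdot,x)/\sqrt{r_x}$, so that $\mathcal E(\phi_x)=1$. Abbreviate $r=r_0$, $\phi=\phi_0$ and $n=\|\phi\|_2^2$. Adding $x$ to $\Pi$ replaces $G$ by $G-\phi_x\otimes\phi_x$. For $x\notin Q_T$ this gives $\phi_x(0)^2\le G(0,0)-g_T(0)$. By (8), all moments of $\phi_x(z)$ therefore decay rapidly in $|x-z|$, uniformly over configurations containing $\Pi$.

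At intensity $\rho$, $G(0,z)$ is distributed as $\rho^{1-a}G(0,\rho^{1/d}z)$. So the means of

$$F=r^2,\qquad\int G(0,z)^2dz,\qquad\int G(0,z)\,dz,\qquad\int_{z_1=0}G(0,z)\,dz_2\cdots dz_d$$

scale as $\rho^{-\gamma}$, with $\gamma=2a-2$, $2a-1$, $a$ and $a-1/d$ respectively. Differentiating at $\rho=1$,

$$\gamma\,\mathbb EF=\int\mathbb E[F(\Pi)-F(\Pi\cup x)]\,dx.\tag{13}$$

To justify this, raise the intensity in a bounded window, where the derivative is given by the Margulis–Russo formula (Last & Penrose, 2017, Ch. 19). The uniform decay above allows the window to grow to $\mathbb R^d$.

By stationarity we may exchange the roles of $0$ and $x$ in such integrals. We also use the Poincaré inequality $\operatorname{Var}F\le\int\mathbb E[F(\Pi\cup x)-F(\Pi)]^2dx$ for square-integrable $F$ (ibid., Ch. 18).

### C.2 TWO ESTIMATES ON THE POSTERIOR VARIANCE

**Lemma 5.** *$\mathbb Er^2\le C$ and $\operatorname{Var}r\le CB^d$, where $B=4/(3\sqrt3)$.*

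*Proof.* We have $\int(1/n+v^a)|\hat\phi|^2=2$. Hölder's inequality and the sharp Hausdorff–Young inequality $\|\phi\|_4^4\le B^d\|\hat\phi\|_{4/3}^4$ (Beckner, 1975) give

$$r=\phi(0)^2\le2\int_0^\infty\frac{dv}{1/n+v^a}\le Cn^{1-1/a},\qquad\|\phi\|_4^4\le4B^d\int_0^\infty\frac{dv}{(1/n+v^a)^2}\le CB^dn^{2-1/a}.$$

Adding $x$ decreases $r^2$ by at least $r\phi_x(0)^2=G(0,x)^2r_0/r_x$. Apply (13), symmetrize in $0$ and $x$, and use $r_0/r_x+r_x/r_0\ge2$:

$$(2a-2)\,\mathbb Er^2\ge\mathbb E\int G(0,x)^2dx=\mathbb E[rn]\ge c\,\mathbb Er^{2+1/(a-1)}.$$

Jensen's inequality gives $\mathbb Er^2\le C$, and then $\mathbb E[rn]\le C$.

Next apply (13) to $F=rn$ and exchange $0$ with $x$. Since $G-\phi\otimes\phi$ is positive semidefinite,

$$(2a-1)\,\mathbb E[rn]=\mathbb E\Big[2\iint\phi(x)G(x,z)\phi(z)\,dx\,dz-n^2\Big]\ge\mathbb En^2.$$

Finally, $\operatorname{Var}r\le\int\mathbb E\phi_x(0)^4dx=\mathbb E\|\phi\|_4^4\le CB^d$. ∎

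**Lemma 6.** *$\mathbb Er^{-2}\le C$. In particular $c\le\bar r\le C$.*

*Proof.* Give the functions in $H_0^m(Q_T)$ that vanish on $\Pi$ the form $\mathcal E_+=\mathcal E+\|\cdot\|_2^2$. Let $S_x$ be the diagonal of the reproducing kernel, and let $u$ be the normalized representer at $0$. Since $S:=S_0\le r$, it suffices to bound $\mathbb ES^{-2}$ for some $T$.

*Step 1: the effect of one point.* We use the trial functions $z_ju$, in the manner of Payne et al. (1956). Let $\Sigma$ be their Gram matrix. Both $z_ju$ and $z_j^2u$ vanish at $0$, so they are orthogonal to $u$. Integration by parts in $\xi$ gives

$$\operatorname{tr}\Sigma=\sum_j\big[\mathcal E_+(z_ju)-\mathcal E_+(u,z_j^2u)\big]=\frac1{8\pi^2}\int\Delta(v^a)|\hat u|^2\le Cd,$$

because $\Delta(v^a)\le2m(2m+d-2)\varrho^{-2}(1+v^a)$. Bessel's inequality gives $S_x\ge u(x)^2(1+x^\top\Sigma^{-1}x)$. Adding a point $x\in Q_T$ therefore multiplies $1/S$ by $1+t(x)$, where

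$$t(x)=\frac{u(x)^2}{S_x-u(x)^2}\le\frac1{x^\top\Sigma^{-1}x}\le\frac{Cd}{|x|^2}.$$

This holds for every configuration. Adding the points one at a time shows that $\mathbb ES^{-2}<\infty$ at every intensity when $d\ge5$.

*Step 2: relative variance.* By dilation, $S$ at intensity $\rho\ge1$ stochastically dominates $\rho^{1-a}S$ at intensity one. So raising the intensity multiplies $\mathbb ES^{-2}$ by at most $\rho^{2a-2}$. Keep only the event that exactly one point is added, and let $\rho\downarrow1$. This gives

$$\mathbb E\Big[S^{-2}\int t\Big]\le(a-1)\,\mathbb ES^{-2}.$$

By AM–GM, $\det\Sigma\le C^d$. Hence for $\delta=d^{-1/2}$,

$$\int t^2\le\delta\int t+\int_{x^\top\Sigma^{-1}x<1/\delta}\frac{dx}{(x^\top\Sigma^{-1}x)^2}\le\delta\int t+\Big(\frac C{d\delta}\Big)^{d/2}.$$

The Poincaré inequality now yields, for every $T$,

$$\operatorname{Var}(1/S)\le Cd^{-1/2}\,\mathbb ES^{-2}.\tag{14}$$

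*Step 3: the scale of $S$.* We count dimensions, as in Micchelli & Wahba (1981). As $T\to\infty$, $S_x$ increases to a stationary field $S_x^\infty\le\int_0^\infty(1+v^a)^{-1}dv\le C$. By Weyl's law, $\mathcal E$ has $(4+o(1))|Q|$ Dirichlet eigenvalues below $4^a$ on a large cube $Q$, while $|\Pi\cap Q|=(1+o(1))|Q|$. So there is a space of dimension at least $|Q|$ of functions that vanish on $\Pi$ and satisfy $\mathcal E_+\le(1+4^a)\|\cdot\|_2^2$.

Summing over an $\mathcal E_+$-orthonormal basis gives $\int_QS_x^\infty dx\ge|Q|/(1+4^a)$, so $\mathbb ES_0^\infty\ge c$. Thus $\Pr(S\ge c)\ge c$ for large $T$. For large $d$, (14) and Chebyshev's inequality force $\mathbb ES^{-1}\le2/c$, and then $\mathbb ES^{-2}\le C$. ∎

### C.3 PROOF OF THEOREM 2(b)

Write $\|\cdot\|_{L^q}$ for norms in probability, and set $J=\int\phi$ and $J_1=\int z_1\phi(z)\,dz$. Apply the Mecke formula and the rank-one update to (3). Integrating the first term by parts and translating the second,

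$$A=-\int x_1\,\mathbb E\big[\partial_{x_1}G(0,x)-\phi_x(0)\,(\partial_1\phi_x)(x)\big]dx=\mathbb E[\sqrt r\,J]-\mathbb E[\partial_1\phi(0)\,J_1].\tag{15}$$

**Step 1: the main term.** For $x\in\Pi$ let $\lambda_x=G_{\Pi\setminus x}(\cdot,x)/G_{\Pi\setminus x}(x,x)$. This function equals one at $x$, vanishes on the rest of $\Pi$, and is orthogonal to $\mathcal H_\Pi$. For $f\in C_c^\infty$ we have $f-\sum_xf(x)\lambda_x\in\mathcal H_\Pi$. Pairing with $G(0,\cdot)$ and applying the Mecke formula,

$$\mathbb E\,\mathcal E(f,G(0,\cdot))=f(0)-\int f(x)\,\mathbb E[G(0,x)/r_x]\,dx.$$

Take $f=f_0(\cdot/T)$ with $f_0(0)=1$, and let $T\to\infty$. The left side tends to zero, because $\mathcal E(f)=T^{-2\nu}\mathcal E(f_0)$. Lemma 6 permits dominated convergence on the right. After exchanging $0$ and $x$, we obtain $\mathbb E[J/\sqrt r]=1$.

Identity (13) for $F=\sqrt rJ$ reads $\mathbb EJ^2=a\,\mathbb E[\sqrt rJ]$, so $\mathbb EJ^2\le a^2\bar r$. By Lemmas 5 and 6,

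$$\big|\mathbb E[\sqrt rJ]-\bar r\big|=\Big|\mathbb E\Big[J\,\frac{r-\bar r}{\sqrt r}\Big]\Big|\le\|J\|_{L^2}\|r-\bar r\|_{L^2}^{1/2}\|1-\bar r/r\|_{L^2}^{1/2}\le CB^{d/4}.\tag{16}$$

**Step 2: the slope is exponentially small.** Let $\sigma\ge0$ be the Fourier transform of $z\mapsto\mathbb EG(0,z)$, so that $\int\sigma=\bar r$. For a real Schwartz function $g$ whose transform vanishes near $0$,

$$\iint gGg=\sup_{f\in\mathcal H_\Pi}\frac{(\int fg)^2}{\mathcal E(f)}\le\int v^{-a}|\hat g|^2.$$

Averaging gives $\sigma\le v^{-a}$.

Let $W_z$ be the norm of the functional $f\mapsto\partial_1^2f(z)$ on $\mathcal H_\Pi$. Fatou's lemma applied to second differences gives

$$\mathbb EW_z^2\le\int(2\pi\xi_1)^4\sigma\le C\varrho^4\Big(\bar r+\int_1^\infty v^{4/d-a}dv\Big)\le Cd^2.$$

We have $|\partial_1^2\phi(z)|\le W_z$. Also $\phi(z)\le\sqrt{r_z}$, with equality at $z=0$. Taylor's formula at $\pm te_1$ therefore gives

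$$t\,\|\partial_1\phi(0)\|_{L^2}\le\sum_\pm\big\|\sqrt{r_{\pm te_1}}-\sqrt r\big\|_{L^2}+Cdt^2\le CB^{d/2}+Cdt^2.$$

Choosing $t=B^{d/4}$,

$$\|\partial_1\phi(0)\|_{L^2}\le Cd\,B^{d/4}.\tag{17}$$

**Step 3: the first moment is polynomially bounded.** Let $U(t)$ be the integral of $\phi$ over the hyperplane $z_1=t$, and let

$$I=\mathbb E\int U(t)^2dt=\mathbb E\int|\hat\phi(te_1)|^2dt.$$

Identity (13) for the fourth functional gives $I=(a-1/d)\int\sigma(te_1)\,dt$. Since $\sigma=\mathbb E[\sqrt r\,\hat\phi]$, we also have $\int\sigma(te_1)^2dt\le\bar rI$. Use Cauchy–Schwarz for $|t|\le\varrho$ and $\sigma\le v^{-a}$ for $|t|>\varrho$. This yields $I\le a(\sqrt{2\varrho\bar rI}+2\varrho)$, so $I\le C\sqrt d$.

The part of $J_1$ from $|z_1|\le T$ thus has $L^2$ norm at most $T^{3/2}\sqrt I$. By (8) and Lemma 4(a), the rest has $L^2$ norm at most

$$\|r^{-1/2}\|_{L^4}\Big\|\int_{|z_1|>T}|z_1G(0,z)|\,dz\Big\|_{L^4}\le C\sum_{j\ge0}(2^jT)^{Cm}e^{-(2^jT)^{2/5}/4}.$$

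This is at most one when $T$ is a sufficiently large fixed power of $m$. Hence $\|J_1\|_{L^2}\le d^C$.

Combining this with (15)–(17) gives $|A-\bar r|\le d^CB^{d/4}$. Since $\bar r\ge c$ and $B^{1/4}<0.937$, we conclude that $|\Gamma_{m,d}-1|\le C_\Lambda\,0.94^{\,d}$. ∎
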